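# A short proof of oracle recovery in sign-constrained feature selection and grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main result of Qin, Ding, Wu and Liu (2021, Theorem 4): the non-negative feature selection and grouping (nnFSG) estimator equals the oracle estimator with high probability and attains its mean-squared error asymptotically. Exact recovery follows from one directional derivative and a count of edges, and the error formula from the Cauchy–Schwarz inequality. All constants and rates are retained, and one assumption is removed. The counting parameters in the original statement must be given the meanings that its proof requires. We make these explicit, and show by examples that the statement is false under looser readings.

**Keywords** Difference of convex programming · Feature grouping · Oracle estimator · Sign constraint · Truncated $l_1$ penalty

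## 1 Introduction

Many regression problems involve a large number of non-negative effects, most of which vanish while the rest take a few common values. Consider the model

$$y=X\beta^0+\epsilon, \tag{1}$$

where $X=(x_{(1)},\dots,x_{(p)})$ is a fixed $n\times p$ matrix, $\beta^0\ge0$, and $p$ may exceed $n$. Shen and Huang (2010) and Shen et al. (2012) used truncated $l_1$ penalties to find groups of equal coefficients. Qin et al. (2021), henceforth QDWL, added a penalty on negative coefficients and obtained the nnFSG estimator. Their Theorem 4 states its oracle properties.

The proof in QDWL follows Shen et al. (2012). It writes down a system of optimality conditions, verifies that the oracle solves it, and argues uniqueness separately near the oracle and far from it. For the mean-squared error, it solves the system for the estimator, truncates the loss and integrates a chi-squared tail.

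Our argument borrows from work on related penalties. Its closest precedent is Zhang (2013), who treats the capped $l_1$ penalty without grouping. He tests first-order optimality against the difference from the oracle and tracks the coordinates on the wrong side of the threshold; see also Zhang and Zhang (2012) on uniqueness of sparse local solutions. We apply that idea to edges. Dominating the noise by a total variation is standard (Hütter and Rigollet 2016), and our identity for cliques is the one behind the dual certificates of convex clustering (Panahi et al. 2017; Sun et al. 2021). The Gaussian events that we use are essentially those of QDWL.

We make three simplifications. First, an extra vertex turns selection into a case of grouping, so both penalties are handled at once. Second, a single inequality replaces the optimality system, the verification of the oracle and the two cases. Third, the error formula is obtained by comparing the estimator with the zero vector, with no truncation or tail integral. No result of the papers above is used in the proof.

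Section 2 describes the estimator, and Sect. 3 states the theorem. Section 4 gives the examples, which the proof does not need. Section 5 concludes, and the proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $1_A\in\mathbb R^p$ for the indicator vector of $A$. Throughout, $n\ge2$ and

$$\delta_n=\frac1{n(\log n)^{1/2}},\qquad \ell(m)=\Big\{2\log\frac{2nm}{(2\pi)^{1/2}}\Big\}^{1/2}\quad(m\ge1),\qquad \ell(0)=0.$$

## 2 Regularized optimization problem

### 2.1 The nnFSG estimator

Let $\mathcal E$ be the edge set of an undirected graph on $\{1,\dots,p\}$. The algorithm of QDWL uses the complete graph. Adjoin a vertex $0$, at which every vector takes the value $0$, and *ground edges* $(0,j)$ for $j=1,\dots,p$. For any edge $e=(j,j')$, put $d_e\beta=\beta_j-\beta_{j'}$.

Given $\tau,\lambda_1,\lambda_3>0$ and $\lambda_2\ge0$, let $w_e=\lambda_1/\tau$ on ground edges and $w_e=\lambda_2/\tau$ on $\mathcal E$. The nnFSG objective is then

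$$S(\beta)=\frac1{2n}\|y-X\beta\|^2+\sum_e w_e\min\{|d_e\beta|,\tau\}+\lambda_3\sum_j(\min\{\beta_j,0\})^2 .$$

From a point $\beta$, the difference of convex algorithm moves to a minimizer of the convex function

$$Q_\beta(u)=\frac1{2n}\|y-Xu\|^2+\sum_{e\in C(\beta)}w_e|d_eu|+\lambda_3\sum_{j:\beta_j<0}u_j^2,\qquad C(\beta)=\{e:|d_e\beta|<\tau\}.$$

Call $\beta$ a *fixed point* if it minimizes $Q_\beta$.

QDWL define $\hat\beta$ as a minimizer of $S$ and analyze it as a point where the algorithm comes to rest. Working with fixed points covers both descriptions. Indeed, comparison term by term gives

$$S(u)-S(\beta)\le Q_\beta(u)-Q_\beta(\beta)+\lambda_3\|u-\beta\|^2 .$$

If $\beta$ does not minimize $Q_\beta$, then $Q_\beta$, and hence $S$, decreases at a linear rate along some segment from $\beta$. Thus every local minimizer of $S$ is a fixed point.

### 2.2 The oracle estimator

Let the true groups be $\mathcal G_0^0,\dots,\mathcal G^0_{K^0}$, with $K^0\ge1$. The vector $\beta^0$ vanishes on $\mathcal G^0_0$ and equals $\alpha^0_k>0$ on the *positive group* $\mathcal G^0_k$, $k\ge1$. Let $Z$ have columns $X1_{\mathcal G^0_k}$, $k\ge1$, and let $P$ be the projection onto their span. The least squares estimator for the true grouping is

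$$\tilde\beta=\sum_{k\ge1}\tilde\alpha_k1_{\mathcal G^0_k},\qquad \tilde\alpha=(Z^\top Z)^{-1}Z^\top y .$$

The oracle estimator $\hat\beta^{\rm ora}$ solves the same least squares problem subject to $\alpha_k>0$. It therefore equals $\tilde\beta$ whenever all $\tilde\alpha_k$ are positive.

Two disjoint sets of edges describe the true grouping:

- $E_0$ consists of the ground edges to $\mathcal G^0_0$ and the edges within positive groups.
- $E_1$ consists of all edges between different true groups, with vertex $0$ assigned to the zero group.

The resolution of the signal is $\gamma_{\min}=\min_{e\in E_1}|d_e\beta^0|$. For a nonempty proper subset $A$ of a positive group, let $c(A)$ count the edges from $A$ to the rest of that group. Let $\mathcal D$ be the least non-negative constant such that $\|X1_A\|\le\mathcal D\,c(A)$ for all such $A$.

## 3 Oracle recovery

### 3.1 Assumptions

As in QDWL, three numbers $s^*$, $K^*$ and $|\mathcal N|$ bound the sizes of the models being compared. The true model has at most $s^*$ nonzero coefficients, and at most $|\mathcal N|$ edges in total within its positive groups. Call a fixed point $\hat\beta$ *admissible* if it obeys the following bounds.

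(B1) It has at most $s^*$ nonzero coefficients.

(B2) The common refinement of its level sets and the true groups has at most $K^*$ blocks, apart from the set where $\hat\beta$ and $\beta^0$ both vanish.

(B3) At most $|\mathcal N|$ edges of $\mathcal E\cap C(\hat\beta)$ join different true groups.

Let $\kappa$ be the minimum of $\lambda_{\min}(n^{-1}Z_{\mathcal H}^\top Z_{\mathcal H})$ over all collections $\mathcal H$ of at most $K^*$ disjoint nonempty sets, where $Z_{\mathcal H}$ has columns $X1_H$, $H\in\mathcal H$. We keep the numbering of QDWL for the assumptions.

(A1) $\epsilon\sim N(0,\sigma^2I)$, with $\sigma>0$ fixed.

(A2) $\mu=\lambda_{\min}(n^{-1}Z^\top Z)>0$.

(A4) $4\tau^{-2}(\lambda_1s^*+\lambda_2|\mathcal N|)<\kappa$.

We need neither their (A3) nor a uniform lower bound on $\mu$.

Put $\nu=|\mathcal N|$ if every positive group is a clique, as it is for the complete graph. Otherwise, let $\nu$ be the number of sets $A$ in the definition of $\mathcal D$. The conditions on the signal and the tuning parameters are $\gamma_{\min}>2\tau$ and

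$$\begin{gathered}
(\gamma_{\min}-2\tau)\frac{(n\mu)^{1/2}}{\sigma}\ge\max\Big\{2\ell\Big(\frac{K^0(K^0-1)}2\Big),\ \ell(p-|\mathcal G^0_0|)\Big\},\\
\frac{n\lambda_1}\tau\ge\sigma\max_j\|x_{(j)}\|\,\ell(|\mathcal G_0^0|),\qquad
\frac{n\lambda_2}\tau\ge2\sigma\mathcal D\,\ell(\nu).
\end{gathered}\tag{2}$$

With $\nu=|\mathcal N|$, these are exactly the inequalities in Theorem 4 of QDWL.

### 3.2 Main result

Write $g=n^{-1}X^\top(y-X\tilde\beta)=n^{-1}X^\top(I-P)\epsilon$.

**Lemma 1** *Assume (A1), (A2) and (2). With probability at least $1-5\delta_n$, we have $\tilde\beta=\hat\beta^{\rm ora}\ge0$ and*

$$|d_e\tilde\beta|\ge2\tau\quad\text{for all }e\in E_1,\qquad\quad g^\top h\le\sum_{e\in E_0}w_e|d_eh|\quad\text{for all }h\in\mathbb R^p. \tag{3}$$

**Theorem 1** *Assume (A1), (A2), (A4) and (2). With probability at least $1-5\delta_n$, every admissible fixed point equals $\hat\beta^{\rm ora}$. In particular, let the nnFSG estimator $\hat\beta$ be a fixed point that is admissible, always or outside an event of probability $O(\delta_n)$. Then*

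$$\mathrm{pr}(\hat\beta\ne\hat\beta^{\rm ora})=O\Big(\frac1{n(\log n)^{1/2}}\Big).$$

*If also $n^{-1}\|X\beta^0\|^2=o\{K^0(\log n)^{1/2}\}$, then*

$$\frac1nE\|X\hat\beta-X\beta^0\|^2=\frac{K^0\sigma^2}n\{1+o(1)\}.$$

The last condition is weaker than that of QDWL, which has the additional term $\tau^2\kappa/16$ on the left.

### 3.3 The counting parameters

QDWL describe $s^*$, $K^*$ and $|\mathcal N|$ in words. Our formulation is more specific than their wording in three places, each corresponding to a step in their proof.

1. Their inequality (35) applies $K^*$ to the common refinement. This is (B2).

2. Their bound on the penalty gradient needs $|\mathcal N|$ to count the penalized edges, but their calculation omits edges into the common zero set. Condition (B3) includes those that start at a true signal. It holds automatically if $|\mathcal N|$ bounds the number of edges meeting the true support. It also holds with their value $s^*(s^*-1)/2$ if $s^*=p$. The same value suffices if (B1) holds and $|\hat\beta_j|\ge\tau$ on the true support, since the edges counted then lie within the support of $\hat\beta$.

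3. Their union bound (40) runs over all sets $A$ but is assigned only $|\mathcal N|$ terms. For cliques, we prove that their condition is nevertheless sufficient. For other graphs, $\nu$ is the actual number of terms.

## 4 Examples

We show that none of these three specifications can simply be dropped. In each example $\sigma=1$, $\lambda_1=\lambda_2=\lambda$, and $\lambda_3$ is arbitrary. Assumptions (A1)–(A4) of QDWL, and (2) with $\nu=|\mathcal N|$, hold for large $n$.

### 4.1 The number of groups

Take the complete graph with $p=3$. Let $x_{(1)},x_{(2)}$ be orthogonal with norm $n^{1/2}$, and let $x_{(3)}=x_{(1)}+2x_{(2)}$. Set $\beta^0=(1,2,0)^\top$, $\tau=1/4$, $K^*=2$ and $s^*=|\mathcal N|=3$. The kernel of $X$ is spanned by $(1,2,-1)^\top$, which has three distinct nonzero values. Hence $\kappa$ is a positive constant, and (A4) holds for a small fixed $\lambda$.

Let $b=x_{(3)}^\top y/\|x_{(3)}\|^2$. Outside an event of exponentially small probability, $b\ge\tau$ and $|x_{(j)}^\top(y-bx_{(3)})|\le n\lambda/\tau$ for $j=1,2$. Then $(0,0,b)^\top$ is a fixed point different from the oracle. It satisfies (B1) and (B3) and has only one nonzero group. So it is not enough for $K^*$ to bound the two groupings separately.

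### 4.2 Edges into the zero group

Take the complete graph with $p=n$, $X=n^{1/2}I$ and $\beta^0=(1,1,0,\dots,0)^\top$. Set $\tau=1/4$, $\lambda=10^{-3}$, $s^*=K^*=2$ and $|\mathcal N|=s^*(s^*-1)/2=1$. Here $\kappa=1$.

Put $z=n^{-1/2}y$ and $\phi(t)=\min\{4|t|,1\}$. Outside an event of exponentially small probability, $|z_j|\le2$ for $j\le2$ and $|z_j|\le2\lambda$ for $j>2$. Then $t^2/2-z_jt$ is at least $-2\phi(t)$ for $j\le2$, and at least $-\lambda\phi(t)/2$ for $j>2$. Since $\phi$ is subadditive,

$$\begin{aligned}
S(u)-S(0)&\ge-2\{\phi(u_1)+\phi(u_2)\}+\lambda\sum_{j>2}\{\phi(u_j)/2+\phi(u_1-u_j)+\phi(u_2-u_j)\}\\
&\ge\{\lambda(n-2)/4-2\}\{\phi(u_1)+\phi(u_2)\}.
\end{aligned}$$

For large $n$, these inequalities show that $0$ is the unique global minimizer. It satisfies (B1) and (B2), but it is not the oracle. So the value $s^*(s^*-1)/2$ cannot be used without (B3).

### 4.3 Groups that are not cliques

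We use the diamond graphs, familiar from metric embeddings (Newman and Rabinovich 2003). Start with the edge $(1,2)$. At each stage $i=1,\dots,L$, replace every edge $(v^-,v^+)$ by two paths of length two. Each new midpoint $v$ has *level* $i$ and *parents* $v^\pm$. Let $n=p\le4^L$ be the final number of vertices, and define an invertible triangular design by

$$(X\beta)_j=n^{1/2}\beta_j\quad(j=1,2),\qquad (X\beta)_v=n^{1/2}2^{L-i}\Big(\beta_v-\frac{\beta_{v^-}+\beta_{v^+}}2\Big).$$

If $(X1_A)_v\ne0$, then $A$ separates $v$ from a parent. It therefore cuts each of $2^{L-i}$ edge-disjoint paths descending from the edge between them. Different vertices of level $i$ use disjoint edges, so there are at most $c(A)/2^{L-i}$ such vertices. Consequently,

$$n^{-1}\|X1_A\|^2\le2+c(A)\sum_{i:\,2^{L-i}\le c(A)}2^{L-i}\le4c(A)^2 .$$

Take a single true group containing all vertices, so that $\mathcal D\le2n^{1/2}$ and $\mu=2$. Set $s^*=K^*=p$ and $|\mathcal N|=p(p-1)/2$, which makes every fixed point admissible. Fix $\lambda/\tau=4n^{-1/2}\ell(|\mathcal N|)$. Choose $\tau$ large enough for (A4), and then $\alpha_1^0$ large enough for (2).

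Construct $A$ level by level, with $1\in A$ and $2\notin A$. If the parents of $v$ lie on the same side, put $v$ on that side. Otherwise, put $v$ in $A$ exactly when $\epsilon_v>0$. The second rule applies to a set $V_i$ of $2^i$ vertices of level $i$, determined by earlier levels, and $c(A)=2^L$. Hence

$$T=\frac{n^{1/2}g^\top1_A}{c(A)}=\frac{\epsilon_1-\epsilon_2}{2^{L+1}}+\sum_{i=1}^L2^{-i-1}\sum_{v\in V_i}|\epsilon_v|$$

has mean $L/(2\pi)^{1/2}$ and variance at most $1$.

With probability tending to one, $\tilde\alpha_1\ge\tau$. If the oracle is then a fixed point, differentiation in the direction $1_A$ gives $T\le n^{1/2}\lambda/\tau=O(L^{1/2})$. By Chebyshev's inequality, the probability of this tends to zero. So $\nu$ cannot be replaced by $|\mathcal N|$ on every graph.

## 5 Conclusions

Once the penalty dominates the noise, only edges on the wrong side of the threshold can separate a fixed point from the oracle. The error along each such edge is at least $\tau$, so its linear contribution is bounded by a quadratic one. Assumption (A4) makes the curvature of the loss exceed the sum of these contributions, which forces exact recovery. The mean-squared error then follows from the rate of recovery alone, given that no fixed point fits worse than zero.

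## Appendix

**Proof of Lemma 1** Let $W$ be centered normal with standard deviation at most $v$, and let $m\ge1$. The bound $1-\Phi(x)\le(2\pi)^{-1/2}x^{-1}e^{-x^2/2}$ gives

$$\mathrm{pr}\{|W|>v\ell(m)\}\le\frac1{nm\,\ell(m)}\le\frac{\delta_n}m .$$

We apply this to four families. In the last, $A$ ranges over the nonempty proper subsets of positive groups, and is restricted to singletons if all these groups are cliques. There are at most $2\nu$ such sets, because a clique on $r\ge2$ vertices has at least $r/2$ edges.

| $W$ | $v$ | $m$ | Bound on $v\ell(m)$ from (2) |
|---|---|---|---|
| $\tilde\alpha_k-\alpha^0_k$ | $\sigma(n\mu)^{-1/2}$ | $p-\lvert\mathcal G^0_0\rvert$ | $\gamma_{\min}-2\tau$ |
| $(\tilde\alpha_k-\alpha_k^0)-(\tilde\alpha_l-\alpha_l^0)$, $k<l$ | $2\sigma(n\mu)^{-1/2}$ | $K^0(K^0-1)/2$ | $\gamma_{\min}-2\tau$ |
| $g_j$, $j\in\mathcal G^0_0$ | $\sigma\max_j\lVert x_{(j)}\rVert/n$ | $\lvert\mathcal G^0_0\rvert$ | $\lambda_1/\tau$ |
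| $g^\top1_A$ | $\sigma\mathcal Dc(A)/n$ | $\nu$ | $\lambda_2c(A)/(2\tau)$ |

With probability at least $1-5\delta_n$, every $|W|$ is at most its entry in the last column. The first two rows then give $\tilde\alpha_k\ge2\tau$, hence $\tilde\beta=\hat\beta^{\rm ora}$, and the first part of (3).

For the second part, split $g^\top h$ over the true groups. The third row handles $\mathcal G^0_0$. On a positive group $G$, the normal equations give $\sum_{j\in G}g_j=0$. In the clique case, the last row says that $|g_j|\le\lambda_2(|G|-1)/(2\tau)$. With all indices in $G$, we get

$$\sum_jg_jh_j=\frac1{|G|}\sum_{j<j'}(g_j-g_{j'})(h_j-h_{j'})\le\frac{\lambda_2}\tau\sum_{j<j'}|h_j-h_{j'}| .$$

For other graphs, put $A_t=\{j\in G:h_j>t\}$ and integrate from $\min_Gh$ to $\max_Gh$:

$$\sum_{j\in G}g_jh_j=\int g^\top1_{A_t}\,dt\le\frac{\lambda_2}\tau\int c(A_t)\,dt=\frac{\lambda_2}\tau\sum_{e\subset G}|d_eh| .\qquad\square$$

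**Proof of Theorem 1** *Exact recovery.* Work on the event of Lemma 1. Let $\hat\beta$ be an admissible fixed point, and put $h=\hat\beta-\tilde\beta$ and $C=C(\hat\beta)$.

The right derivative of $Q_{\hat\beta}(\hat\beta-th)$ at $t=0$ is non-negative. The loss contributes $g^\top h-n^{-1}\|Xh\|^2$ to this derivative. By convexity, an edge $e\in C$ contributes at most $w_e(|d_e\tilde\beta|-|d_e\hat\beta|)$. The sign penalty contributes $-2\lambda_3\sum_{\hat\beta_j<0}\hat\beta_jh_j\le0$, because $\tilde\beta\ge0$. Thus, by (3),

$$\frac1n\|Xh\|^2\le\sum_{e\in E_0}w_e|d_eh|+\sum_{e\in C}w_e\big(|d_e\tilde\beta|-|d_e\hat\beta|\big).$$

Each term of the last sum is at most $w_e|d_eh|$. It equals $-w_e|d_eh|$ when $e\notin E_1$, since then $d_e\tilde\beta=0$. So only the edges in

$$M=(E_0\setminus C)\cup(E_1\cap C)$$

can make a positive net contribution. On $E_0\setminus C$ we have $|d_eh|=|d_e\hat\beta|\ge\tau$, and on $E_1\cap C$ we have $|d_eh|\ge2\tau-\tau=\tau$. Therefore

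$$\frac1n\|Xh\|^2\le\sum_{e\in M}w_e|d_eh|\le\frac1\tau\sum_{e\in M}w_e(d_eh)^2. \tag{4}$$

Let $a$ list the values of $h$ on the blocks in (B2), so that $n^{-1}\|Xh\|^2\ge\kappa\|a\|^2$. By (B1), $h$ has at most $2s^*$ nonzero coordinates. Hence $M$ contains at most $2s^*$ ground edges, each with $(d_eh)^2\le\|a\|^2$. Each of the two parts of $M$ contains at most $|\mathcal N|$ edges of $\mathcal E$, by the bound on the true model and by (B3), and each such edge has $(d_eh)^2\le2\|a\|^2$. Now (4) gives

$$\kappa\|a\|^2\le\tau^{-2}\big(2\lambda_1s^*+4\lambda_2|\mathcal N|\big)\|a\|^2 .$$

By (A4), $a=0$. Thus $\hat\beta=\tilde\beta=\hat\beta^{\rm ora}$.

*Mean-squared error.* Put $R(\beta)=n^{-1}\|X\beta-X\beta^0\|^2$ and $V=n^{-1}\|\epsilon\|^2$. Then $R(\tilde\beta)=n^{-1}\|P\epsilon\|^2$ has mean $K^0\sigma^2/n$ and is at most $V$.

Every fixed point satisfies $Q_{\hat\beta}(\hat\beta)\le Q_{\hat\beta}(0)$. Hence $\|y-X\hat\beta\|\le\|y\|$, and so $\|X\hat\beta-X\beta^0\|\le\|X\beta^0\|+2\|\epsilon\|$. Both $R(\hat\beta)$ and $R(\tilde\beta)$ therefore lie between $0$ and $2n^{-1}\|X\beta^0\|^2+8V$. By the first part, they agree outside an event of probability $q=O(\delta_n)$.

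Since $V$ has mean $\sigma^2$ and variance $2\sigma^4/n$, the Cauchy–Schwarz inequality applied to $V-\sigma^2$ gives

$$\Big|ER(\hat\beta)-\frac{K^0\sigma^2}n\Big|\le\Big(\frac2n\|X\beta^0\|^2+8\sigma^2\Big)q+8\sigma^2\Big(\frac{2q}n\Big)^{1/2}.$$

The first term is $o(K^0/n)$ by hypothesis, and the second is $O\{n^{-1}(\log n)^{-1/4}\}$. $\square$
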